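# A Short Convergence Proof for the Inexact-Feasible Quantum Interior Point Method for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Augustino, Terlaky and Zuluaga for their inexact-feasible interior point method over $n$ second-order cones. From a strictly feasible point near the central path with duality measure $\mu_0$, the method reaches duality measure $\epsilon$ in $\mathcal O(\sqrt n\log(\mu_0/\epsilon))$ iterations. The proof covers every Monteiro-Zhang direction, and its hypotheses on the constants and residuals are weaker than the original ones. It rests on one bilinear inequality, obtained from Cauchy-Schwarz. The original theorem also asserts an exact identity for the duality gap, which is false as printed. We correct it, and show that rescaling a sufficiently accurate step restores it. Given QRAM and known conditioning bounds for the Newton matrices, we also derive a running time, after preprocessing, that is linear in their condition number.

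## 1 Introduction

Second-Order Cone Optimization (SOCO) is the minimization of a linear function over an affine section of a product of cones
$$\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}: x_0\ge\|\bar x\|\}.$$
A primal-dual interior point method (IPM) follows the central path of such a problem by Newton steps. Each automorphism of the cone gives its own Newton direction, and these directions form the Monteiro-Zhang (MZ) family. The family includes the Alizadeh-Haeberly-Overton (AHO), HKM and Nesterov-Todd (NT) directions.

A quantum IPM (QIPM) computes the Newton step only approximately. Its analysis must therefore allow for a residual, and for the full MZ family it must also allow for arbitrarily ill-conditioned scalings. We show that both can be handled by one short calculation.

### 1.1 Literature Review

Monteiro [14] proved polynomial convergence of exact short-step IPMs for the MZ family in semidefinite optimization. Monteiro and Tsuchiya [15], building on Tsuchiya [17], did so for SOCO. Schmieta and Alizadeh [16] gave another route, which transfers Monteiro's proof through a Clifford algebra. There are also analyses tailored to the NT direction, such as [18]. Gondzio [9] studied inexact feasible steps in convex quadratic optimization.

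The first QIPM for SOCO is due to Kerenidis, Prakash and Szilágyi [11]. Augustino, Terlaky and Zuluaga [5] kept the iterates exactly feasible by using the nullspace representation of [4]; see [7] for resource estimates. Their main result is Theorem 8 of [5], together with its iteration bound, Corollary 4. Its proof adapts [15] and relies on ten results quoted from [15, 17].

A recent revision [3] adds an outer refinement scheme and bounds in terms of the constraint matrix, which we do not address. Its linear solver, from [10], has a cost quadratic in the condition number of the Newton matrix. Our comparisons of convergence proofs refer to [5] and [15].

### 1.2 Contributions

We prove the convergence theorem from two elementary lemmas and quote no result from IPM theory. The outline is that of Monteiro and Tsuchiya: scale the primal iterate to the identity, use orthogonality to bound the step, and estimate the remainder. The simplifications are as follows.

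1. **One bilinear estimate.** In suitable coordinates, the scaled Newton equation depends on the ill-conditioning only through the weights of a convex combination (Lemma 2). The resulting estimate replaces the block formulas and operator bounds for the matrices $R_{xs}$ and $W_{xs}$ of [5, 15]. It gives existence of the direction, its length and the remainder bound.
2. **One contraction.** The comparison between the centrality measure and the Jordan product reduces to the arithmetic-geometric mean inequality (Lemma 1). Interiority is checked directly at the full step, so no continuity argument in the step length is needed.
3. **One inequality for centrality and progress.** Theorem 1(c) controls both. It yields the iteration bound for every choice of constants allowed in [5].

One statement of [5] must be corrected. Its Theorem 8(b), repeated in its Corollary 4, says that each step multiplies the duality gap by exactly $\sigma=1-\delta/\sqrt{2n}$. This holds only when the residual is orthogonal to the identity element. We give the correct formula and a counterexample, and we recover the exact factor by a scalar rescaling.

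Section 2 contains the quantum tools and is used only for the running time. Section 3 fixes the notation, and Section 4 proves the two lemmas. Section 5 proves convergence and bounds the running time, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Time counts gates, accesses to quantum-accessible memory (QRAM), and exact classical arithmetic operations. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimension, the conditioning bounds, the relative accuracy and the inverse failure probability.

### 2.1 Block-encodings and tomography

A unitary *block-encodes* a matrix if that matrix is its upper left block. We use three known results.

**(Q1)** [8, Lemma 50 of the full version]. A matrix $B$ can be stored in a QRAM data structure in time $\tilde{\mathcal O}(1)$ per entry. Then $B/\|B\|_F$ can be block-encoded to error $\xi$ in time polylogarithmic in the dimension and $1/\xi$.

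**(Q2)** Kernel reflection [6, Section 3], which extends the filtering of [13]. Suppose that a block-encoded matrix has its nonzero singular values in $[1/\Lambda,1]$, and let $\Pi$ be the orthogonal projector onto its kernel. Then $2\Pi-I$ can be block-encoded to error $\xi$ with $\mathcal O(\Lambda\log(1/\xi))$ calls to the block-encoding and its inverse, and $\tilde{\mathcal O}(\Lambda\log(1/\xi))$ further gates.

**(Q3)** Tomography [2, Theorem 23]. Suppose that $U$ prepares a state with amplitude vector $\psi\in\mathbb R^d$. Then $\psi$ can be estimated to Euclidean error $\xi$, with high probability, using $\tilde{\mathcal O}(d/\xi)$ controlled calls to $U$ and $U^\dagger$ and $\tilde{\mathcal O}(d^2/\xi)$ further gates.

### 2.2 Iterative refinement

The next result combines iterative refinement, used with quantum solvers in [5, 10, 12], with Dalzell's idea of reflecting about the solution of an augmented system [6]. Each round halves a known bound on the error in the *solution*. The residual need not decrease in every round, and no norm estimation is required.

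**Proposition 1.** *Let $M\in\mathbb R^{K\times K}$ be nonsingular, let $h\in\mathbb R^K$ and $\zeta>0$, and let a bound $\Lambda\ge\|M\|_F\|M^{-1}\|$ be known. With high probability, a vector $z$ with $\|Mz-h\|\le\zeta$ can be computed in time $\tilde{\mathcal O}(K\Lambda+K^2)$. The relative accuracy here is $\|h\|/\zeta$.*

*Proof.* We maintain $z$ and $t$ with $\|M^{-1}h-z\|\le t$, starting from $z=0$ and $t=\Lambda\|h\|/\|M\|_F$. Put $a=(M^{-1}h-z)/t$, so that $\|a\|\le1$. Compute and store
$$B=\big[\,M\quad (Mz-h)/t\,\big]=\big[\,M\quad -Ma\,\big].$$
We have $\|B\|_F\le\sqrt2\|M\|_F$ and $BB^\top\succeq MM^\top$. Hence the nonzero singular values of $B/\|B\|_F$ are at least $1/(\sqrt2\Lambda)$.

The kernel of $B$ is spanned by $(a,1)$. The last coordinate vector $\phi$ therefore projects to
$$\Pi\phi=(p',p'')=\frac{(a,1)}{1+\|a\|^2},\qquad p''\ge\tfrac12 .$$
By (Q1) and (Q2), we can prepare the unit vector $(2\Pi-I)\phi$ in time $\tilde{\mathcal O}(\Lambda)$. The preparation error, including the ancillas, can be made inverse polynomially small at polylogarithmic cost, so it has a negligible effect on (Q3).

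Tomography with error $1/5$ gives $(\hat p',\hat p'')$ within $1/10$ of $(p',p'')$. Since $p'=p''a$,
$$\Big\|\frac{\hat p'}{\hat p''}-a\Big\|=\frac{\|(\hat p'-p')-(\hat p''-p'')a\|}{\hat p''}\le\frac{1/10+1/10}{2/5}=\frac12 .$$
So we may replace $(z,t)$ by $(z+t\hat p'/\hat p'',\,t/2)$. Each round takes time $\tilde{\mathcal O}(K\Lambda+K^2)$, and after $j$ rounds $\|Mz-h\|\le2^{-j}\Lambda\|h\|$. A union bound over the logarithmically many rounds finishes the proof. ∎

## 3 The Classical Interior Point Method for SOCO

### 3.1 The primal and dual problems

Let $\mathcal K\subset\mathbb R^K$ be a product of $n$ second-order cones, and let $A\in\mathbb R^{m\times K}$ have full row rank. We consider
$$\min\{c^\top x: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\in\mathcal K\}.$$
A feasible triple $(x,s,y)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$. Its duality measure is $\mu=\mu(x,s)=x^\top s/n$.

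### 3.2 Jordan algebra, scaling and the neighborhood

On one block, define
$$a\circ b=(a^\top b,\ a_0\bar b+b_0\bar a),\qquad e=(1,0),\qquad \det a=a_0^2-\|\bar a\|^2=a^\top Ja,$$
where $J=\operatorname{diag}(1,-I)$. Let $X$ be the matrix of the map $a\mapsto x\circ a$. For interior $x$, put
$$T_x=\begin{pmatrix}x_0&\bar x^\top\\ \bar x&\sqrt{\det x}\,I+\dfrac{\bar x\bar x^\top}{x_0+\sqrt{\det x}}\end{pmatrix},\qquad N_x=T_xX^{-1}.$$
The product, the identity $e$ and these matrices extend blockwise to $\mathbb R^K$. For vectors we use the norm
$$|a|=\sqrt2\,\|a\|,\qquad\text{so that } |e|^2=2n .$$
On each block, $a_0-\|\bar a\|\ge1-|a-e|$. Hence
$$|a-e|<1\ \Longrightarrow\ a\in\operatorname{int}\mathcal K. \tag{1}$$

The scaling group $\mathcal G$ consists of the block diagonal matrices whose blocks satisfy $G^\top JG=\tau^2J$ for some $\tau>0$, and $G_{00}>0$. From $G^{-1}=\tau^{-2}JG^\top J$ we get, on each block,
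$$\det(G^\top a)=\tau^2\det a,\qquad \det(G^{-1}a)=\tau^{-2}\det a. \tag{2}$$
The set $\{\det>0\}$ has two components, the open cone and its negative. It follows that $G$, $G^\top$ and $G^{-1}$ all map $\operatorname{int}\mathcal K$ onto itself.

As in [5, 15], the centrality measure and the neighborhood are
$$d_2(x,s)=|T_xs-\mu e|,\qquad \mathcal N_2(\gamma)=\{(x,s,y)\text{ strictly feasible}: d_2(x,s)\le\gamma\mu\}.$$

### 3.3 The Newton system and its nullspace representation

Fix $\delta\in(0,1)$ and put $\sigma=1-\delta/\sqrt{2n}$. For $G\in\mathcal G$, write $\tilde x=G^\top x$, $\tilde s=G^{-1}s$ and $h=\sigma\mu e-\tilde x\circ\tilde s$. The MZ direction with scaling $G$ and residual $r$ solves
$$\tilde s\circ G^\top\Delta x+\tilde x\circ G^{-1}\Delta s=h+r,\qquad A\Delta x=0,\qquad A^\top\Delta y+\Delta s=0. \tag{3}$$
The last two equations imply $\Delta x^\top\Delta s=0$.

Following [4, 5], let the columns of $Q$ be a basis of $\ker A$, and define the $K\times K$ matrix
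$$M=\big[\,\tilde SG^\top Q\quad -\tilde XG^{-1}A^\top\big], \tag{4}$$
where $\tilde X$ and $\tilde S$ are the multiplication matrices of $\tilde x$ and $\tilde s$. Every vector $z=(z',\Delta y)$ gives a solution of (3), namely $\Delta x=Qz'$ and $\Delta s=-A^\top\Delta y$, with residual $r=Mz-h$.

## 4 Technical Results

We use the standard Peirce coordinates of an interior point $x$; see [1]. On one block, choose a unit vector $f$ with $\bar x=\|\bar x\|f$, taking $f=0$ if the block is one-dimensional. Represent a vector $a$ by
$$a_\pm=a_0\pm f^\top\bar a,\qquad a_\perp=\bar a-(f^\top\bar a)f .$$
Substitution gives
$$|a|^2=a_+^2+a_-^2+2\|a_\perp\|^2,\qquad \det a=a_+a_--\|a_\perp\|^2,$$
$$(a\circ b)_\pm=a_\pm b_\pm+a_\perp^\top b_\perp,\qquad (a\circ b)_\perp=\tfrac12(a_++a_-)b_\perp+\tfrac12(b_++b_-)a_\perp. \tag{5}$$
In these coordinates $e=(1,1,0)$ and $x=(x_+,x_-,0)$ with $x_\pm>0$. The three matrices become diagonal:
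$$X=\operatorname{diag}\Big(x_+,x_-,\frac{x_++x_-}{2}\Big),\quad T_x=\operatorname{diag}\big(x_+,x_-,\sqrt{x_+x_-}\big),\quad N_x=\operatorname{diag}\Big(1,1,\frac{2\sqrt{x_+x_-}}{x_++x_-}\Big).$$
Thus $T_xe=x$ and $\det(T_xa)=\det x\det a$, so $T_x\in\mathcal G$. By the arithmetic-geometric mean inequality, **$N_x$ is a symmetric contraction that fixes $e$.**

Parts (i) and (ii) of the first lemma go back to [17, Proposition 2.4] and [15, Lemma 9].

**Lemma 1.** *Let $x,s\in\operatorname{int}\mathcal K$ and $\nu\in\mathbb R$.*

1. *(i) The quantity $|T_xs-\nu e|$ is unchanged when $(x,s)$ is replaced by $(G^\top x,G^{-1}s)$, for any $G\in\mathcal G$.*
2. *(ii) $|T_xs-\nu e|\le|x\circ s-\nu e|$.*
3. *(iii) $|T_xs-\nu e|^2=d_2(x,s)^2+2n(\mu-\nu)^2$.*

*Proof.* On each block, $w=T_xs$ satisfies $w_0=x^\top s$ and $\det w=\det x\det s$. Both numbers are unchanged by the scaling, by (2). They determine $\|w-\nu e\|^2=(w_0-\nu)^2+w_0^2-\det w$, which proves (i). Part (ii) follows from $T_xs-\nu e=N_x(x\circ s-\nu e)$. Part (iii) holds because $T_xs-\mu e$ is orthogonal to $e$. ∎

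The second lemma is the key estimate. For $x\in\operatorname{int}\mathcal K$, define the bilinear product
$$a*b=N_x\big(T_xa\circ T_x^{-1}b\big).$$
The matrix $R_{xs}$ of [15] is the map $a\mapsto a*T_xs$. Letting the second argument vary is what shortens the analysis.

**Lemma 2.** *For all $a,b\in\mathbb R^K$,*
$$a*e=a,\qquad |a*b|\le\sqrt2\,|a|\,|b|,\qquad |a\circ b|\le|a|\,|b| .$$

*Proof.* It suffices to treat one block, since $\sum_i|a_i|^2|b_i|^2\le|a|^2|b|^2$. Put $t=x_+/(x_++x_-)\in(0,1)$. By (5) and the diagonal forms of $T_x$ and $N_x$,
$$(a*b)_\pm=a_\pm b_\pm+a_\perp^\top b_\perp,\qquad (a*b)_\perp=t\,(a_+b_\perp+b_-a_\perp)+(1-t)\,(a_-b_\perp+b_+a_\perp).$$
Taking $b=e$ gives $a*e=a$.

Let $U_\pm=a_\pm^2+\|a_\perp\|^2$ and $V_\pm=b_\pm^2+\|b_\perp\|^2$, so that $U_++U_-=|a|^2$ and $V_++V_-=|b|^2$. By Cauchy-Schwarz,
$$(a*b)_\pm^2\le U_\pm V_\pm,\qquad \|a_\pm b_\perp+b_\mp a_\perp\|^2\le U_\pm V_\mp .$$
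Convexity of the squared norm now gives
$$|a*b|^2\le U_+V_++U_-V_-+2t\,U_+V_-+2(1-t)\,U_-V_+\le2|a|^2|b|^2 .$$
When $x=e$, the product $*$ is $\circ$ and $t=1/2$. The middle expression then equals $|a|^2|b|^2$. ∎

## 5 Analysis of the Inexact-Feasible Quantum Interior Point Method

### 5.1 The algorithm

Choose $\gamma\in(0,1/3)$ and $\delta,\eta\in(0,1)$ such that
$$(4+5\eta)\lambda<1-\eta,\qquad\text{where }\lambda=\frac{\gamma^2+\delta^2}{\gamma(1-3\gamma)^2}. \tag{C}$$
Then
$$\lambda<\frac14,\qquad q:=\frac{\eta+(3+4\eta)\lambda}{1-(1+\eta)\lambda}\in(0,1).$$
For example, $\gamma=\delta=1/50$ and $\eta=1/3$ satisfy (C). We accept a residual $r$ if
$$|N_{\tilde x}r|\le\eta\min\big\{\gamma\mu,\ |T_{\tilde x}\tilde s-\sigma\mu e|\big\}. \tag{R}$$
Since $N_{\tilde x}$ is a contraction, Lemma 1(iii) shows that $|r|\le\eta\min\{\gamma,\delta\}\mu$ is sufficient for (R).

> **Algorithm 1.** Start from $(x,s,y)\in\mathcal N_2(\gamma)$ and compute $Q$. While $\mu>\epsilon$:
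> 1. Choose any $G\in\mathcal G$.
> 2. Find $z$ such that $r=Mz-h$ satisfies (R).
> 3. Add the corresponding direction $(\Delta x,\Delta s,\Delta y)$ to $(x,s,y)$.

**The hypotheses of [5] imply (C) and (R).** Condition (34) of [5] reads
$$(2+4\eta)\frac{2(\gamma^2+\delta^2)}{(1-3\gamma)^2}+\eta\gamma\le\Big(1-\frac{\delta}{2n}-\eta\sqrt{\frac2n}\Big)\gamma .$$
Dividing by $\gamma$ gives $(4+8\eta)\lambda+\eta<1$, and hence (C). In the scaled space, the residual assumptions of [5] are
$$\text{(AR1)}\quad |r|\le\eta|h|\le\eta\gamma\sigma\mu,\qquad\qquad \text{(AR2)}\quad |N_{\tilde x}r|\le\eta|N_{\tilde x}h| .$$
Since $N_{\tilde x}h=\sigma\mu e-T_{\tilde x}\tilde s$, they give the two bounds in (R).

### 5.2 Polynomial convergence

**Theorem 1.** *Assume (C). Let $(x,s,y)\in\mathcal N_2(\gamma)$ and $G\in\mathcal G$. Then (3) has a unique solution for every $r$. If $r$ satisfies (R), the point $(\hat x,\hat s,\hat y)=(x+\Delta x,\,s+\Delta s,\,y+\Delta y)$ and its duality measure $\hat\mu$ have the following properties.*

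*(a) $(\hat x,\hat s,\hat y)\in\mathcal N_2(\gamma)$.*

*(b) $\hat\mu=\sigma\mu+e^\top r/n$.*

*(c) With $d=d_2(x,s)/\mu$, $\hat d=d_2(\hat x,\hat s)/\hat\mu$ and $\beta=\sqrt{2n}\,(\hat\mu/\mu-\sigma)$,*
$$\hat d^{\,2}+\beta^2\le q^2\min\{\gamma^2,\ d^2+\delta^2\}.$$

*Proof.* Let $T=T_{\tilde x}$ and $N=N_{\tilde x}$, and let $*$ be the product attached to $\tilde x$. Define
$$u=T^{-1}G^\top\Delta x,\qquad v=\frac{TG^{-1}\Delta s}{\mu},\qquad g=\frac{T\tilde s}{\mu}-e,\qquad \rho=\frac{Nr}{\mu}.$$
By Lemma 1, $|g|=d\le\gamma$ and $|\sigma e-e-g|=\omega$, where $\omega=\sqrt{d^2+\delta^2}$. Multiply the first equation of (3) by $N/\mu$. Using $N\tilde X=T$, $Ne=e$ and $u*e=u$, we obtain
$$u+v+u*g=\sigma e-e-g+\rho. \tag{6}$$

*Existence.* Put $\ell=|u+v|$. Since $u^\top v=0$, we have $|u|^2+|v|^2=\ell^2$. Lemma 2 then gives
$$|u+v+u*g|\ge(1-\sqrt2\gamma)\,\ell\ge(1-3\gamma)\,\ell. \tag{7}$$
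For the homogeneous version of (3), this forces $u=v=0$. Then $\Delta y=0$, because $A$ has full row rank. So the square system (3) is nonsingular.

*Length of the step.* Put $\chi=\min\{\gamma,\omega\}$ and $\Omega=\omega/(1-3\gamma)$. Condition (R) says that $|\rho|\le\eta\chi$. Both $\gamma$ and $\omega$ are at most $\sqrt{\gamma^2+\delta^2}$, so
$$|g|\le\omega\le\Omega\le\lambda<\tfrac14,\qquad \Omega^2\le\lambda\chi .$$
For the last inequality, use $\omega^2\le\gamma^2+\delta^2$ if $\chi=\gamma$, and $\omega^2\le\gamma\omega\le(\gamma^2+\delta^2)\omega/\gamma$ if $\chi=\omega$.

By (6) and (7), $\ell\le(1+\eta)\Omega<1/2$. Thus $|u|<1$ and $|g+v|<1$. The scaling $GT^{-1}\in\mathcal G$ sends $(\hat x,\hat s)$ to
$$\big(e+u,\ \mu(e+g+v)\big).$$
Both vectors are interior by (1). The step preserves the linear constraints, so the new point is strictly feasible.

*Duality measure.* Take the inner product of the first equation of (3) with $e$, and use $\Delta x^\top\Delta s=0$. This gives (b). Since $e^\top Nr=e^\top r$, we have $\beta=\sqrt{2/n}\,e^\top\rho$, and so $\beta^2\le|\rho|^2\le\eta^2\omega^2$. As $\delta\le\omega\le\lambda$,
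$$\frac{\hat\mu}{\mu}=1-\frac{\delta-\beta}{\sqrt{2n}}\ \ge\ c_0:=1-(1+\eta)\lambda\in(0,1). \tag{8}$$

*Centrality.* By (6),
$$E:=(e+u)\circ(e+g+v)-\sigma e=\rho+u\circ v+u\circ g-u*g .$$
Apply Lemma 2, together with $|u||v|\le\ell^2/2$, $1+\sqrt2<5/2$ and $(1+\eta)^2\le1+3\eta$:
$$|E|\le\eta\chi+\tfrac12\ell^2+\tfrac52\,\ell\,\Omega\le\eta\chi+(3+4\eta)\Omega^2\le\big(\eta+(3+4\eta)\lambda\big)\chi=c_0\,q\,\chi .$$
Now use (8) and Lemma 1, with $\nu=\sigma\mu$ and the scaling $GT^{-1}$:
$$c_0^2\,(\hat d^{\,2}+\beta^2)\le\Big(\frac{\hat\mu}{\mu}\hat d\Big)^2+\beta^2=\frac{|T_{\hat x}\hat s-\sigma\mu e|^2}{\mu^2}\le|E|^2\le c_0^2q^2\chi^2 .$$
This proves (c). In particular $\hat d\le\gamma$, which proves (a). ∎

**Corollary 1.** *Assume (C). For any sequence of scalings and any residuals satisfying (R), the iterates of Algorithm 1 remain in $\mathcal N_2(\gamma)$, and*
$$\mu_k\le\mu_0\exp\Big(-\frac{k(1-q^2)\delta^2-\gamma^2}{2\delta\sqrt{2n}}\Big).$$
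*For fixed $\gamma,\delta,\eta$ and $\epsilon\le\mu_0/2$, the algorithm therefore stops after $\mathcal O(\sqrt n\log(\mu_0/\epsilon))$ iterations.*

*Proof.* The first claim is Theorem 1(a). Let $d_j$ and $\beta_j$ be the values of $d$ and $\beta$ at iteration $j$. By (8), $\mu_{j+1}/\mu_j\le\exp\big(-(\delta-\beta_j)/\sqrt{2n}\big)$. By Theorem 1(c),
$$2\delta(\delta-\beta_j)\ge\delta^2-\beta_j^2\ge(1-q^2)\delta^2+d_{j+1}^2-d_j^2 .$$
Sum over $0\le j<k$ and use $d_0\le\gamma$. ∎

**Remark 1 (the gap identity in [5]).** The term $e^\top r/n$ in (b) cannot be dropped. Take
$$n\ge2,\quad \gamma=\tfrac1{50},\quad \delta=\tfrac1{100},\quad \eta=\tfrac13,\quad b=Ae,\quad c=e,\quad (x,s,y)=(e,e,0),\quad G=I,$$
and $r=\eta(1-\sigma)e$. Then (34), (AR1) and (AR2) of [5] all hold, but $\hat\mu=\sigma+\eta(1-\sigma)>\sigma\mu$.

**Remark 2 (restoring the exact rate).** Suppose that a direction has residual $|r|\le\eta\gamma\delta\mu/4$. Put $\beta=\sqrt{2/n}\,e^\top r/\mu$, whose absolute value is at most $|r|/\mu\le\delta/2$. Multiply the direction by $\delta/(\delta-\beta)$. Its residual becomes
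$$r'=\frac{\delta r+\beta h}{\delta-\beta}.$$
Since $e^\top h=-\delta\mu\sqrt{n/2}$, we have $e^\top r'=0$. Since $|Nh|=\omega\mu$ and $\delta\le\omega<1$, we also have
$$|Nr'|\le4\omega|r|/\delta\le\eta\gamma\omega\mu\le\eta\chi\mu .$$
Thus $r'$ satisfies (R). Using this rescaling at every step gives $\mu_k=\sigma^k\mu_0$ exactly.

### 5.3 Overall running time

**Theorem 2.** *Fix constants satisfying (C), and let $Q$ and a starting point in $\mathcal N_2(\gamma)$ be given. Suppose that at every iteration:*

- *the Newton matrix (4) satisfies $\|M\|\|M^{-1}\|\le\kappa$ and $\|M\|_F\le\theta\|M\|$, for known $\kappa$ and $\theta$;*
- *$\|h\|\le H\mu$;*
- *the vector $Ge$ can be computed in $\mathcal O(K^2)$ operations.*

*In the model of Section 2, Algorithm 1 can be implemented to return, with high probability, a strictly feasible point with $\mu\le\epsilon$ in time*
$$\tilde{\mathcal O}\big(\sqrt n\,(K\theta\kappa+K^2)\big).$$
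*The hidden factors include polylogarithms of $H$ and $\mu_0/\epsilon$.*

*Proof.* We first reduce to scalings of the form $T_p$. Put $p=Ge$. The matrix $O=T_p^{-1}G\in\mathcal G$ fixes $e$, so each of its blocks is $\operatorname{diag}(1,R)$ with $R$ orthogonal. Such a matrix preserves $\circ$. Replacing $G$ by $T_p$ therefore multiplies $M$ and $h$ on the left by $O$, which changes neither the singular values nor the norm of any residual.

The matrices $T_p^{\pm1}$ and the multiplication matrices act on a vector in $\mathcal O(K)$ operations. So $M$ and $h$ can be formed in $\mathcal O(K^2)$ operations. The matrix $M$ is nonsingular by Theorem 1.

Apply Proposition 1 with $\Lambda=\theta\kappa$ and $\zeta=\eta\gamma\delta\mu/(4\sqrt2)$. The resulting residual satisfies (R), and it is small enough for Remark 2. Corollary 1 bounds the number of iterations, and a union bound controls the failure probability. ∎

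Under the convention $\kappa=\Omega(K)$ adopted in [5], this is the bound $\tilde{\mathcal O}(\sqrt nK\theta\kappa)$ stated there. As in [5], the one-time computation of $Q$ is not counted. For the NT direction, $\tilde x=\tilde s$ gives $\tilde x\circ\tilde s=T_{\tilde x}\tilde s$. Hence $|h|=\omega\mu<\mu$, and one may take $H=1$.

## 6 Conclusion

Convergence of the inexact-feasible method for the whole MZ family follows from two facts. The matrix $N_x$ is a contraction that fixes $e$, and the product $*$ is bounded independently of $x$. Both can be read off in the Peirce coordinates of $x$. They give the neighborhood statement and the iteration bound of [5] under weaker hypotheses, together with the correct formula for the duality gap.
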